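\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\pack}{pack}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Blocks or Singletons: Robustness and the Atomic Structure of Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The atoms of a network are the groups of people who act alike in every equilibrium of a coordination game. Jackson and Storms proved that the atoms of a stochastic block model are unions of blocks if equilibria must survive over a fixed interval of thresholds. We find the order of the width that this interval needs. Suppose that there are boundedly many blocks, all growing, and that the smallest expected degree $d$ grows faster than $\log n$. Then width $C/\sqrt d$ suffices, for an absolute constant $C$. Suppose also that the blocks have comparable sizes, and that the link probabilities are comparable, stay away from one, and have a nonsingular limit matrix after rescaling. Then, around every threshold in $(0,1)$, there is a $c>0$ such that at width $c/\sqrt d$ every atom is a single person. Indeed, any prescribed behavior of any fixed number of people then occurs in exponentially many robust equilibria. Both conclusions hold with probability tending to one.

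\medskip
\textsc{JEL Classification Codes:} C72, D85, Z13

\textsc{Keywords:} Social Networks, Atoms, Conventions, Coordination, Robustness, Stochastic Block Models, Internal Partitions
\end{abstract}

\section{Introduction}

A person choosing a language, a messaging service or a farming technique often wants to choose as enough of their friends do. Such incentives produce many equilibria. \citet{JS} proposed to summarize these equilibria by the network's \emph{atoms}: two people belong to the same atom if no equilibrium has them acting differently.

For example, consider a school with several grades, in which a student joins a platform when at least a third of their friends have joined. A principal who knows that friendships form mostly within grades might expect each grade to move as a unit. The main theorem of \citet{JS} supports this expectation in large stochastic block models, with a qualification. It counts only the equilibria that are \emph{robust}, meaning that they persist as the threshold ranges over a fixed interval. It does not say how wide the interval has to be in a network of a given density. Nor does it say what the atoms are for the threshold of one third itself.

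We answer the first question up to a constant factor, and we answer the second. Let $d$ be the smallest expected degree, assumed to grow faster than the logarithm of the population size. With boundedly many growing blocks, the fixed interval can be replaced by one of width $C/\sqrt d$, and still not a single person is split from their block.

Our main finding is that at a smaller multiple of $1/\sqrt d$ the picture reverses completely. This holds in \emph{nondegenerate} models: those with blocks of comparable sizes and with comparable link probabilities, bounded away from one, whose rescaled matrix has a nonsingular limit. In such a model, for every threshold strictly between zero and one, \emph{every atom is a singleton}. Homophily can be strong or absent, and the threshold can be one half or one in a hundred. For any two students in the school there are exponentially many equilibria in which the first joins, the second does not, and nobody is within $c/\sqrt d$ of indifference.

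\paragraph{The Related Literature.}
The equilibrium concept follows \citet{Morris}. The 2017 version of \citet{JS} raised the possibility that atoms fracture blocks. Theorem 1 of their 2023 version rules this out for intervals of fixed width, using the modularity bounds of \citet{McS}. Our theorem shows where each of these two pictures applies. For a single block, the sufficiency of width $C/\sqrt d$ is a short consequence of standard spectral bounds. With several blocks, those bounds leave exceptional nodes, which we have to eliminate.

Up to tie-breaking, nontrivial equilibria are the $q$-internal partitions of \citet{BL}. For the threshold $1/2$, \citet{FKNSS} found bisections of $G(n,1/2)$ in which almost every node is satisfied, and \citet{BAKZ} predicted the attainable margins in random regular graphs. The closest results to our second one are two second-moment arguments, both for the threshold $1/2$ and one block. \citet{MSS} determine the best margin that all nodes can have in a bisection of $G(n,1/2)$, conditional on a numerical hypothesis that they check by computer. \citet{DGZ} find the same constant in sparse graphs of large degree, also using numerical computation, but allow a small fraction of the nodes to fail. They conjecture that exceptional nodes can be avoided in related models. \citet{McW} study the complexity of such states in spin glasses. We do not obtain the sharp constant. We do obtain a margin of the optimal order at \emph{every} node, for every threshold, for all degrees $d\gg\log n$ and for several blocks. We use no numerical computation and no second moment of the number of equilibria.

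The proof adapts several ideas from the study of spin glasses. These are the existence of many distant near-optimal states \citep{Chatterjee,CHL}, the cavity method \citep{MPV}, the principle that a stable state has few nearly indifferent nodes \citep[see][]{MW}, and the absence of intermediate distances between very stable states \citep{HS}. We prove the versions that we need. Imposing constraints one at a time and bounding the cost of each by Sudakov minoration comes from work on the perceptron \citep{Tal11,NS}. Switchings, and isoperimetry as a way to boost a constant probability, are used in other forms by \citet{MSS}.

\section{A Model}

\subsection{Networks and Conventions}

The nodes are $N=\{1,\dots,n\}$. A network is a symmetric $0$--$1$ matrix $g$ with zero diagonal. Node $i$ has neighborhood $N_i(g)$ and degree $d_i(g)$. A set $S\subset N$ is a \emph{convention} for the threshold $q$ if
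\[
|N_i(g)\cap S|\ge q\,d_i(g)\ \text{ for } i\in S,
\qquad
|N_i(g)\cap S|< q\,d_i(g)\ \text{ for } i\notin S .
\]

\subsection{Robust Conventions and Atoms}

Let $Q\subset[0,1]$ be nonempty and compact. A \emph{$Q$-robust convention} is a set that is a convention for every $q\in Q$. The \emph{width} of $Q$ is $\max Q-\min Q$. Call two nodes equivalent if every $Q$-robust convention contains both or neither. The equivalence classes are the \emph{atoms}, and they form a partition $A(Q,g)$.

\section{How Much Robustness Holds a Block Together}

\subsection{Stochastic Block Models}

The nodes are divided into blocks $b\in B$ of sizes $n_b$, and $b(i)$ is the block of $i$. Links are independent, and nodes in $b$ and $b'$ are linked with probability $p_{bb'}=p_{b'b}$. A node of $b$ expects $d_{bb'}$ neighbors in $b'$ and $d_b=\sum_{b'}d_{bb'}$ neighbors in all. Put $d=\min_b d_b$. All of these depend on $n$, and ``whp'' means with probability tending to one as $n\to\infty$. We assume throughout that
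\begin{equation}\label{standing}
|B|\text{ is bounded},\qquad \min_b n_b\to\infty,\qquad d/\log n\to\infty .
\end{equation}
For boundedly many blocks this is weaker than the assumption of \citet{JS}, which is that $d_{bb'}/\log n\to\infty$ for all $b,b'$.

The model is \emph{nondegenerate} if, in addition,
\begin{itemize}
\item $|B|$ is constant and each $n_b/n$ has a positive limit;
\item $np_{bb'}/d\to\kappa_{bb'}\in(0,\infty)$ and $\limsup p_{bb'}<1$ for all $b,b'$; and
\item the matrix $\kappa$ is nonsingular.
\end{itemize}
One example is $G(n,p)$ with $np/\log n\to\infty$ and $\limsup p<1$. Nonsingularity holds for generic $\kappa$. It also holds whenever $\kappa$ takes one value on the diagonal and a smaller one off it.

\subsection{The Atomic Structure at the Scale $1/\sqrt d$}

\begin{theorem}\label{main}
Consider a sequence of stochastic block models satisfying \eqref{standing}.
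\begin{enumerate}
\item[(i)] There is an absolute constant $C^*$ with the following property. If $Q=Q(n)$ is nonrandom and has width at least $C^*/\sqrt d$, then whp every $Q$-robust convention, and hence every atom in $A(Q,g)$, is a union of blocks.
\item[(ii)] Suppose that the model is nondegenerate, and fix $q\in(0,1)$. There is a $c^*>0$ with the following property for $Q=[q-c^*/\sqrt d,\ q+c^*/\sqrt d]$. For each fixed $r$, whp, for all $I'\subset I\subset N$ with $|I|=r$, at least $e^{c^*n}$ of the $Q$-robust conventions $S$ satisfy $S\cap I=I'$. In particular, whp all atoms in $A(Q,g)$ and in $A(\{q\},g)$ are singletons.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. Part (i) does not follow from concentration of degrees, since some nodes' shares of adopting friends typically deviate from their means by order $\sqrt{\log n/d}$, which is much more than the width. We use instead that these shares are closely spaced, even in the extreme tails. A convention that splits a block would have to open a gap among them, and the deviating nodes have too little influence to do so.

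Part (ii) has three steps. First we consider the random part of the game's potential. We show that it has exponentially many distant near-maximizers, with an exponent proportional to the allowed loss $\tau$. Second, we adjust each of these so that only a fraction of order $\tau^{3/2}$ of the nodes are dissatisfied or nearly indifferent. Third, we impose the remaining incentive constraints one at a time. Exchanging links between two nodes who act alike leaves everyone else's incentives unchanged, and this lets us bound the share of sets that each constraint eliminates. The total cost in the exponent is of order at most $\tau^{9/8}$, so exponentially many sets survive.

Part (i) strengthens the first assertion of Theorem 1 of \citet{JS}. Their other assertions concern which unions of blocks are conventions. That question also has an answer for shrinking intervals. For a union of blocks $U$, let $\pi_b(U)=\sum_{b'\subset U}d_{bb'}/d_b$.

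\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}(i), suppose that the distance from every $\pi_b(U)$ to $\{\min Q,\max Q\}$, divided by $\sqrt{\log n/d}$, tends to infinity. Then whp the $Q$-robust conventions are exactly the unions of blocks $U$ such that $\pi_b(U)>\max Q$ for $b\subset U$ and $\pi_b(U)<\min Q$ for all other $b$.
\end{corollary}

The contrast is greatest at extreme thresholds. In a nondegenerate model with a small enough fixed $q$, the corollary shows that the whole society is one atom at width $C^*/\sqrt d$. Narrowing the interval by a constant factor produces $n$ atoms.

\section{Concluding Remarks}

In nondegenerate block models, atoms carry information about the blocks only when conventions are required to be robust on the scale $1/\sqrt d$. This is the scale of the sampling error in a typical person's share of adopting friends.

We have not shown that the transition occurs at a single constant multiple of $1/\sqrt d$, and our $c^*$ is very small. We have also not treated singular $\kappa$ in part (ii). Nonsingularity is used only once, in Lemma \ref{near}. Finally, the proof gives no efficient way to find the conventions in part (ii), and the results of \citet{HS} for spin glasses suggest that there may be none.

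\section*{Appendix}
\subsection*{Proofs}

Besides textbook inequalities (Chernoff, Bernstein, Berry--Esseen, Dvoretzky--Kiefer--Wolfowitz, bounded differences), we use four published facts. In them $c,C$ are absolute constants and $\xi$ is a vector of independent fair signs.
\begin{itemize}
\item[(F1)] Suppose that a symmetric $n\times n$ matrix has independent centered entries on and above the diagonal, bounded by $\beta$, and that the variances in each row sum to at most $v$. Then whp its operator norm is at most $C(\sqrt v+\beta\sqrt{\log n})$ \citep[Corollary 3.12 and Remark 3.13]{BvH}.
\item[(F2)] If $\Phi$ is convex and $\lambda$-Lipschitz in the Euclidean norm, then $\Pr(|\Phi(\xi)-\E\Phi(\xi)|>t)\le Ce^{-ct^2/\lambda^2}$ \citep{Tal95}.
\item[(F3)] If the vectors $x_1,\dots,x_M$ have pairwise Euclidean distances at least $a$ and entries bounded by $\beta$, then $\E\max_l\langle\xi,x_l\rangle\ge c\min(a\sqrt{\log M},a^2/\beta)$ (\citealp{Tal93}; see \citealp[Theorem 2.7]{BeL}).
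\item[(F4)] A sum of independent bounded variables with log-concave distribution functions has a log-concave distribution function. After a reflection, this is the closure of increasing hazard rates under convolution \citep{BMP}.
\end{itemize}
Given $q$, write $\sigma^S=\one_S-q\one_N$, so that $(g\sigma^S)_i=|N_i(g)\cap S|-q\,d_i(g)$.

\subsubsection*{Proof of Theorem \ref{main}(i) and Corollary \ref{cor}}

Here all constants are absolute. Let $q=\min Q$ and let $w$ be the width of $Q$. The first lemma shows that incentives within a block are closely spaced.

\begin{lemma}\label{spacing}
There is a $C_1$ such that whp the following holds for every block $b$, every union of blocks $U$, and both $Y=g\sigma^U$ and $Y=-g\sigma^U$. Let $M(t)=\#\{i\in b:Y_i\le t\}$. If $1\le k\le n_b/2$ and $M(t)\ge k$, then $M(t+C_1\sqrt{d_b})\ge 3k/2$.
\end{lemma}

\begin{proof}
There are boundedly many choices of $b$, $U$ and the sign, so fix them. The $Y_i$ with $i\in b$ all have the law of $\pm((1-q)V-qV')$, where $V,V'$ are independent sums of independent Bernoulli variables. Each of $\pm V,\pm V'$ has a log-concave mass function, and hence a distribution function that is log-concave on the integers. Interpolate the logarithms of these distribution functions linearly, and add an independent uniform variable on $[0,1]$ to the resulting combination. By (F4), this gives a variable within distance $2$ of $Y_i$ whose distribution function $F$ is continuous and log-concave. With $\mu=n_bF$, we have $\mu(t-2)\le\E M(t)\le\mu(t+2)$.

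By Chebyshev's inequality, the $0.9$ and $0.95$ quantiles of $F$ are within $C\sqrt{d_b}$ of each other. Concavity of $\log F$ therefore gives
\begin{equation}\label{double}
\mu(t+C\sqrt{d_b})\ge\min(2\mu(t),\,0.9n_b)\quad\text{for all }t .
\end{equation}
By Bernstein's inequality, the $n_b^{-1/2}$ quantile is within $C\sqrt{d_b\log n_b}$ of the median. To its left, $\log F$ thus has slope at least $c\sqrt{\log n_b/d_b}$ wherever $F>0$. With $\omega=\log n_b$, it follows for large $n$ that
\begin{equation}\label{tail}
\mu(t)\ge1/\omega\quad\Longrightarrow\quad\mu(t+\sqrt{d_b})\ge\omega .
\end{equation}

Let $J_i$ be the indicator of $Y_i\le t$. For distinct $i,j\in b$, the variables $J_i,J_j$ are independent and identically distributed given $g_{ij}$, so their covariance is $\Var\E[J_i\mid g_{ij}]$. The links are independent, so these covariances sum over $j$ to at most $\Var J_i$. Hence $\Var M(t)\le2\E M(t)$.

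Apply Chebyshev's inequality to $M(t_l\pm2)$, where $\mu(t_l)=1.01^l\omega<n_b$ for $l=0,1,\dots$. Apply Markov's inequality at the point where $\mu(t+2)=1/\omega$. By monotonicity, with probability $1-O(1/\omega)$ the following hold for all $t$:
\begin{gather*}
M(t)\le1.1\max(\mu(t+2),\omega),\qquad M(t)=0\ \text{ if }\mu(t+2)\le1/\omega,\\
M(t)\ge0.9\mu(t-2)\ \text{ if }\mu(t-2)\ge\omega .
\end{gather*}
Now suppose $M(t)\ge k\ge1$. The first line and \eqref{tail} give $\mu(t+2+\sqrt{d_b})\ge\max(k/1.1,\omega)$. By \eqref{double} and $k\le n_b/2$, a further $C\sqrt{d_b}$ raises $\mu$ to at least $1.8k$. The second line finishes the proof.
\end{proof}

Whp $d_i(g)\ge d_{b(i)}/2$ for all $i$. By (F1), applied to the entries $(g_{ij}-\E g_{ij})/\sqrt{d_{b(i)}d_{b(j)}}$, whp
\begin{equation}\label{spec}
\sum_i\frac{((g-\E g)z)_i^2}{d_{b(i)}}\le\frac Cd\sum_i d_{b(i)}z_i^2\qquad\text{for all }z\in\mathbb R^N .
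\end{equation}
Assume these events and that of Lemma \ref{spacing}.

Let $S$ be a $Q$-robust convention. Let $U$ be the union of the blocks that have at least half of their nodes in $S$. Put $z=\one_S-\one_U$ and $D_b=(S\triangle U)\cap b$, so that $|D_b|\le n_b/2$. Let $E_b$ be the set of $i\in b$ with $|((g-\E g)z)_i|>wd_b/8$. By \eqref{spec},
\begin{equation}\label{few}
\sum_bd_b|E_b|\le\frac{C}{w^2d}\sum_bd_b|D_b| .
\end{equation}

We have $g\sigma^S=g\sigma^U+(\E g)z+(g-\E g)z$, and $(\E g)z$ varies by at most $2$ within a block. Robustness gives $(g\sigma^S)_i\ge wd_b/2$ for $i\in S\cap b$, and $(g\sigma^S)_j<0$ for $j\in b\setminus S$. If neither $i$ nor $j$ is in $E_b$, then for large $C^*$
\[
(g\sigma^U)_i-(g\sigma^U)_j\ge wd_b/4-2>C_1\sqrt{d_b}.
\]
Suppose that $|D_b|>5|E_b|$. Take $Y=g\sigma^U$ if $b\subset U$ and $Y=-g\sigma^U$ otherwise, and let $t$ be the maximum of $Y$ on $D_b\setminus E_b$. Then $M(t)\ge k:=|D_b|-|E_b|\ge1$, while $M(t+C_1\sqrt{d_b})\le|D_b|+|E_b|<3k/2$. This contradicts Lemma \ref{spacing}.

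So $|D_b|\le5|E_b|$ for every $b$. For large $C^*$, \eqref{few} now forces every $D_b$ to be empty. This proves part (i).

By Bernstein's inequality, whp every node $i$ has a share $\pi_{b(i)}(U)+O(\sqrt{\log n/d})$ of its neighbors in each union of blocks $U$. Corollary \ref{cor} follows.\qed

\subsubsection*{Proof of Theorem \ref{main}(ii): Preliminaries}

From now on the model is nondegenerate and $q$ is fixed. The positive constants $c,C$ depend only on the model and $q$, and may change from line to line. Parameters such as $\delta,\rho,\tau,\varepsilon\in(0,1)$ are fixed before $n\to\infty$. Put $W=(g-\E g)/\sqrt d$. Its off-diagonal entries are bounded by $1/\sqrt d$ and have variances between $c/n$ and $C/n$.

The \emph{margin} of node $i$ is $m_i(S)=\pm(g\sigma^S)_i/\sqrt d$, with the plus sign if $i\in S$. Our aim is to make all margins exceed a positive constant.

A set is \emph{balanced} if it has $\lfloor qn_b\rfloor$ members in each block $b$. Let $X$ be the family of balanced sets. A set is \emph{$\alpha$-mixed} if each block contains at least $\alpha n$ members and at least $\alpha n$ nonmembers. Fix $\alpha>0$ such that balanced sets are $3\alpha$-mixed. A family is \emph{$\rho$-separated} if $|S\triangle S'|\ge\rho n$ for any two distinct members. Write $\pack_\rho\mathcal S$ for the largest size of a $\rho$-separated subfamily of $\mathcal S$. Ties between sets or between families are always broken by a fixed order.

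\begin{lemma}\label{typical}
There are constants $\Gamma\in(0,1)$, $c_0$ and $C$ such that, for each fixed $\delta_0>0$, the following hold whp.
\begin{enumerate}
\item[(a)] $\|W\|\le C$, and all degrees are at most $Cd$.
\item[(b)] For every $S\subset N$, fewer than $\alpha n/4$ nodes have $|m_i(S)|\le3\Gamma$.
\item[(c)] If $\delta\ge\delta_0$ and $x,y\in[-1,1]^N$ each have at most $\delta n$ nonzero entries, then $|x^\top Wy|\le C\delta^{4/3}n$.
\end{enumerate}
Moreover, for large $n$, (a) implies:
\begin{enumerate}
\item[(d)] For every node $i$ and every set $D$ with $|D|\ge\delta n$, all but $Cn/(\delta^2d)$ nodes $\ell$ are such that at least $c_0\delta d$ members of $D$ are linked to exactly one of $i$ and $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (F1) and Chernoff's bound.

For (b), fix $S$ and a set $I$ of $\lceil\alpha n/4\rceil$ nodes. Given the links inside $I$, the margins on $I$ are independent, with variances at least $c$. By Berry--Esseen, each lies in $[-3\Gamma,3\Gamma]$ with probability at most $C\Gamma$ for large $n$. The union bound $4^n(C\Gamma)^{\alpha n/4}$ tends to zero if $\Gamma$ is small.

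For (c), it suffices to treat dyadic $\delta$ and entries in $\{0,\pm1\}$. There are at most $\exp(C\delta^{2/3}n)$ such pairs $x,y$. For each, $x^\top Wy$ is a sum of independent centered terms of size $o(1)$ with total variance at most $C\delta^2n$. Apply Bernstein's inequality.

For (d), choose $D'\in\{D\setminus N_i(g),\,D\cap N_i(g)\}$ with $|D'|\ge\delta n/2$. For every $\ell$, both $((\E g)\one_{D'})_\ell$ and $|D'|-((\E g)\one_{D'})_\ell$ are at least $c\delta d$. Also $\|(g-\E g)\one_{D'}\|^2\le Cdn$. So all but $Cn/(\delta^2d)$ nodes have at least $c\delta d/2$ neighbors, and at least that many nonneighbors, in $D'$.
\end{proof}

Let $\mathcal T$ be the event that (a) and (b) hold.

\subsubsection*{Step 1: Many Distant Near-Maximizers}

Define
\[
H(S)=\tfrac12(\sigma^S)^\top W\sigma^S,\qquad h(S)=W\sigma^S,
\]
and let $S^*$ be the first maximizer of $H$ on $X$. On $\mathcal T$ we have $\|h(S)\|^2\le Cn$ and $|H(S)-H(S')|\le C\sqrt{n|S\triangle S'|}$.

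Call $S\in X$ \emph{$v$-optimal} if $H(S')\le H(S)+v|S\triangle S'|$ for all $S'\in X$. Say that $S\in X$ has a \emph{$(\delta,v)$-gap} if each block $b$ has a number $\lambda_b$ such that
\[
h_i(S)\ge\lambda_b+v\ \text{ on }S\cap b,\qquad h_i(S)\le\lambda_b-v\ \text{ on }b\setminus S,
\]
with at most $\delta n$ exceptions to each inequality. If $\delta\le\alpha$, then $\|h(S)\|^2\le Cn$ forces $|\lambda_b|\le C$.

\begin{lemma}\label{pseudo}
There is a $c_1>0$ such that, for each small $\delta$ and for $v=c_1\delta^{2/3}$, whp every $v$-optimal set has a $(\delta,v)$-gap.
\end{lemma}

\begin{proof}
Fix $g$ as in Lemma \ref{typical}, a $v$-optimal $S$ and a block $b$. Write $h=h(S)$ and $k=2\lfloor\delta n/2\rfloor$. Let $I_1$ be the $k$ nodes of $S\cap b$ with the lowest $h_i$, and $I_0$ the $k$ nodes of $b\setminus S$ with the highest. If $\max_{I_1}h-\min_{I_0}h\ge2v$, the midpoint of these two values serves as $\lambda_b$. Suppose otherwise. We construct a random improvement of $S$.

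By Lemma \ref{typical}(d) and a random pairing, we can split $I_0$ into pairs such that, for all but $o(n)$ pairs, at least $c\delta d$ nodes of $I_1$ are linked to exactly one node of the pair. Let $\theta<1/2$, and put each node of $I_1$ into $U$ independently with probability $\theta$. Let $J$ contain, from each pair, the node with the smaller value of $W\one_U$. Put each node of $J$ into $U'$ independently with probability $2\theta$. Set $S'=(S\setminus U)\cup U'$ and $z=\one_{U'}-\one_U$.

Then $H(S')-H(S)=\langle z,h\rangle+\frac12z^\top Wz$. We have $\E\langle z,h\rangle\ge-2v\theta k$ and $\E|S\triangle S'|=2\theta k$. Since $W$ has zero diagonal,
\begin{align*}
\E\tfrac12z^\top Wz={}&\tfrac12\theta^2\one_{I_1}^\top W\one_{I_1}+2\theta^2\E\one_J^\top W\one_J-\theta^2\one_{I_0}^\top W\one_{I_1}\\
&+\theta\sum_{\text{pairs }\{j,j'\}}\E\big|(W\one_U)_j-(W\one_U)_{j'}\big| .
\end{align*}
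The first three terms total at least $-C\theta^2\delta^{4/3}n$, by Lemma \ref{typical}(c). For all but $o(n)$ pairs, the difference in the last term is a sum of independent terms of size $o(1)$ with total variance at least $c\theta\delta$. By Berry--Esseen, its expected absolute value is at least $c\sqrt{\theta\delta}$. Therefore
\[
\E\big[H(S')-H(S)-v|S\triangle S'|\big]\ge\big(c(\theta\delta)^{3/2}-C\theta^2\delta^{4/3}-4v\theta\delta\big)n .
\]
Take $\theta=c'\delta^{1/3}$ with $c'$ small, and then take $c_1$ small. The right side is then a positive multiple of $\delta^2n$. The set $S'$ is at expected distance $O(\sqrt n)$ from $X$, so balancing it changes the left side by $o(n)$. This contradicts $v$-optimality.
\end{proof}

Next we hide a small part of the network, using one of two random sets of pairs chosen independently of $g$. A \emph{node mask} consists of all pairs that meet $R$, where $R$ is a uniformly random set of $\lfloor\tau n\rfloor$ nodes of a given block. A \emph{link mask} contains each pair independently with probability $\tau$. Write $W=W'+W''$, where $W''$ is the part of $W$ on the mask, and split $H=H'+H''$ accordingly.

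Condition on $g\in\mathcal T$. For a link mask, $H''(S^*)$ has mean $\tau H(S^*)$ and variance $O(n)$, so whp
\begin{equation}\label{share}
H''(S^*)=\tau H(S^*)+o(n).
\end{equation}
For a node mask, $H''(S^*)$ is within $\|W\||R|$ of $\sum_{i\in R}\sigma_i^{S^*}h_i(S^*)$, which has mean $O(\tau n)$ and variance $O(n)$. So there is a constant $C_0$ such that $|H''(S^*)|\le C_0\tau n$ whp for either mask. Define
\[
\mathcal N_\tau=\{S\in X:H(S)\ge\max_XH-4C_0\tau n\},\qquad
\mathcal N'=\{S\in X:H'(S)\ge\max_XH'-2C_0\tau n\},
\]
and let $\mathcal V(\rho,\tau)$ be the event that $\pack_\rho\mathcal N_\tau\ge e^{\rho\tau n}$.

Given the mask and $W'$, each $H''(S)$ is centered with variance $O(n)$. Hence whp $|H''|\le n^{2/3}$ at the first maximizer of $H'$, and at half or more of the members of a largest $\rho$-separated subfamily of $\mathcal N'$. The first fact gives $H'(S^*)\ge\max_XH'-C_0\tau n-o(n)$. The second, with $\max_XH\le\max_XH'+C_0\tau n$, puts those members in $\mathcal N_\tau$. Thus, whp,
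\begin{equation}\label{list}
S^*\in\mathcal N',\qquad\text{and}\qquad\pack_\rho\mathcal N'\le2e^{\rho\tau n}\ \text{ unless }\mathcal V(\rho,\tau)\text{ holds}.
\end{equation}

The next two lemmas draw opposite conclusions about $S^*$ from the failure of $\mathcal V$.

\begin{lemma}\label{gap}
There is a constant $v_0>0$ with the following property. For every $\varepsilon$ there is a $\rho$ such that, for all small enough $\tau$, whp either $\mathcal V(\rho,\tau)$ holds or $S^*$ has an $(\varepsilon,v_0)$-gap.
\end{lemma}

\begin{proof}
We treat each block $b$ separately, with a node mask $R\subset b$. Let $\rho$ be small and $\tau\le\rho^{3/2}$. Let $\mathcal L$ be a largest $\rho$-separated subfamily of $\mathcal N'$. Condition on $R$ and $W'$. By \eqref{list}, we may assume that $|\mathcal L|\le2e^{\rho\tau n}$.

For $S_0\in\mathcal L$ and $i\in R$, define
\[
z_i=\sum_{j\notin R}W_{ij}\sigma_j^{S_0},\qquad y_i(S)=\sum_{j\notin R}W_{ij}(\sigma_j^S-\sigma_j^{S_0}).
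\]
For $Y\subset R$, consider the sets $S\in X$ with $S\cap R=Y$ and $|(S\triangle S_0)\setminus R|\le\rho n$. When there are any, let $F(Y)$ be the maximum over them of
\[
H'(S)+\sum_{i\in R}\sigma_i^Yy_i(S),
\]
and let $S_Y$ be the first maximizer. We claim that whp the following hold for all $S_0\in\mathcal L$ and all such $Y$.
\begin{enumerate}
\item[(1)] The empirical distribution function of $(z_i)_{i\in R}$ is within $2\sqrt\rho$ of that of a centered normal law with variance in $[c,C]$.
\item[(2)] If $Y'\subset R$ and $|Y'|=|Y|$, then $|F(Y)-F(Y')|\le C\sqrt\rho\,|R|$.
\item[(3)] If $U,U'$ are disjoint, have equal size, and lie both in $Y$ or both in $R\setminus Y$, then $|\sum_Uy_i(S_Y)-\sum_{U'}y_i(S_Y)|\le C\sqrt\rho\,|R|$.
\end{enumerate}
The $z_i$ are independent and identically distributed. So (1) follows from the Berry--Esseen and Dvoretzky--Kiefer--Wolfowitz inequalities, with failure probability at most $2|\mathcal L|e^{-2\rho|R|}\to0$.

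For (2), fix a matching of $Y\setminus Y'$ with $Y'\setminus Y$. For (3), fix a matching of $U$ with $U'$. Whenever $j\notin R$ is linked to exactly one node of a matched pair, record which one by a sign. Given all other information about $g$, these signs $\xi$ are independent and fair.

Lemma \ref{typical}(a) implies that every set of at most $\rho n$ nodes outside $R$ has at most $C\rho|R|d$ links to $R$. This last property does not depend on $\xi$, so we may assume it. In (2), we then have $F(Y)=\Phi(\xi)$ and $F(Y')=\Phi(-\xi)$, where $\Phi$ is a maximum of affine functions whose gradients have squared norm at most $C\rho|R|$. In (3), matched nodes act alike, so the objective defining $S_Y$ does not depend on $\xi$. Hence neither does $S_Y$, and the difference in (3) is a linear form in $\xi$ with the same gradient bound. By (F2), each inequality fails with probability $O(e^{-4|R|})$ if its constant is large. There are at most $6^{|R|}|\mathcal L|$ inequalities of each kind, which proves the claim.

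By \eqref{list}, whp $S^*$ is within distance $\rho n$ of some $S_0\in\mathcal L$. Take that $S_0$, and take $Y=S^*\cap R$. For any $S$ with $S\cap R=Y'$,
\[
H(S)=H'(S)+\sum_{i\in R}\sigma_i^{Y'}\big(y_i(S)+z_i\big)+\tfrac12\sum_{i,j\in R}\sigma_i^{Y'}W_{ij}\sigma_j^{Y'} .
\]
It follows that $S^*=S_Y$. By Lemma \ref{typical}(c), the last term is at most $C\tau^{4/3}n\le C\sqrt\rho\,|R|$ in absolute value.

Let $Y'$ be the $|Y|$ nodes of $R$ with the largest $z_i$, and let $\theta=\min_{Y'}z$. Since $H(S_{Y'})\le H(S^*)$, (2) gives
\[
\sum_{i\in Y\triangle Y'}|z_i-\theta|=\sum_{Y'}z_i-\sum_Yz_i\le C\sqrt\rho\,|R| .
\]
Put $\eta=\rho^{1/4}$. By (1), at most $C\eta|R|$ of the $z_i$ are within $\eta$ of $\theta$. Hence $|Y\triangle Y'|\le C\eta|R|$.

Apply (3) to the upper and lower halves of $Y$, ranked by $y_i(S^*)$. This shows that these values have total absolute deviation at most $C\eta^2|R|$ from their median. The same holds on $R\setminus Y$. Also, Lemma \ref{typical}(c) gives $\sum_{i\in R}|h_i(S^*)-z_i-y_i(S^*)|\le C\eta^2|R|$. So there are numbers $\mu_1,\mu_0$ such that, for all but $C\eta|R|$ nodes $i\in R$,
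\begin{align*}
i\in S^*\ \text{ and }\ |h_i(S^*)-\mu_1-(z_i-\theta)|\le\eta\qquad&\text{if }i\in Y',\\
i\notin S^*\ \text{ and }\ |h_i(S^*)-\mu_0-(z_i-\theta)|\le\eta\qquad&\text{if }i\notin Y'.
\end{align*}

The set $R$ is a uniform sample of $b$, independent of $g$. So whp the proportion of nodes that are in $S^*$ and have $h_i(S^*)$ in a given interval is the same in $R$ as in $b$, up to $o(1)$ and uniformly over intervals. The same is true for nodes outside $S^*$. In particular $|Y|/|R|\to q$, and then (1) gives $|\theta|\le C$. For $t\le1$ and $\eta\le ct$, (1) also puts at least $ct|R|$ of the $z_i$ in each of $(\theta-t,\theta)$ and $(\theta,\theta+t)$. We conclude that, for a constant $c'$ independent of $t$:
\begin{itemize}
\item at most $C\eta n$ nodes of $S^*\cap b$ have $h_i(S^*)<\mu_1-\eta$, and more than $c'tn$ have $h_i(S^*)\le\mu_1+2t$;
\item at most $C\eta n$ nodes of $b\setminus S^*$ have $h_i(S^*)>\mu_0+\eta$, and more than $c'tn$ have $h_i(S^*)\ge\mu_0-2t$.
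\end{itemize}
Lemma \ref{pseudo} applies to $S^*$ with $\delta=c't$, and yields $\mu_1-\mu_0+4t\ge2c_1(c't)^{2/3}$. Fix $t=v_0$ so small that the right side is at least $8t$. Then $\lambda_b=(\mu_1+\mu_0)/2$ gives the required gap, once $\rho$ is so small that $C\eta\le\min(\varepsilon,v_0)$.
\end{proof}

\begin{lemma}\label{nogap}
There is a $\rho$ such that, for all small enough $\tau$, whp either $\mathcal V(\rho,\tau)$ holds or $S^*$ has no $(\tau,v_0)$-gap.
\end{lemma}

\begin{proof}
Use a link mask. Whp $\|W''\|\le C\sqrt\tau$, by (F1), and each node lies in at most $2\tau n$ masked pairs. Suppose that $\mathcal V(\rho,\tau)$ fails and that $S^*$ has a $(\tau,v_0)$-gap. By balance,
\[
2H(S^*)=\sum_i\sigma_i^{S^*}\big(h_i(S^*)-\lambda_{b(i)}\big)+O(1).
\]
Each nonexceptional term is at least $c$. By Cauchy--Schwarz, the exceptional terms total at least $-C\sqrt\tau n$. So for small $\tau$, \eqref{share} gives
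\begin{equation}\label{lower}
H''(S^*)\ge c\tau n .
\end{equation}
Since $\|W''\sigma^{S^*}\|^2\le C\tau n$, the set $S^*$ has a $(C\tau,v_0/2)$-gap with $W'$ in place of $W$. Let $\mathcal G$ be the family of members of $\mathcal N'$ that have such a gap. It is determined by the mask and $W'$.

We claim that if $S,S'\in\mathcal G$ and $|S\triangle S'|=\delta n<\rho n$, then $\delta\le C\tau$. If not, some block contains nonexceptional sets $U\subset S\setminus S'$ and $U'\subset S'\setminus S$ with $|U|=|U'|\ge c\delta n$. Here we use that $S$ and $S'$ have equally many members in each block. The numbers $\lambda_b$ cancel in the next display, and Lemma \ref{typical}(c) gives
\[
2v_0|U|\le(\one_U-\one_{U'})^\top W'(\one_S-\one_{S'})\le C\big(\delta^{1/3}+\sqrt\tau\big)\delta n .
\]
This is impossible for small $\rho$ and $\tau$, which proves the claim.

Let $\mathcal L$ be a largest $\rho$-separated subfamily of $\mathcal G$. By \eqref{list} we may assume that $|\mathcal L|\le2e^{\rho\tau n}$. By the claim, every $S\in\mathcal G$ is within distance $C\tau n$ of some $S_0\in\mathcal L$. There are at most $\exp(C\tau^{2/3}n)$ such pairs $(S_0,S)$. Given the mask and $W'$, the centered sums $H''(S_0)$ and $H''(S)-H''(S_0)$ have variances at most $C\tau n$ and $C\tau^2n$ respectively. By Bernstein's inequality and a union bound, whp
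\[
\max_{\mathcal G}H''\le C\big(\sqrt\rho\,\tau+\tau^{4/3}\big)n .
\]
Since $S^*\in\mathcal G$, this contradicts \eqref{lower} when $\rho$ and $\tau$ are small.
\end{proof}

\subsubsection*{Step 2: From Near-Maximizers to Approximate Conventions}

Let $\psi_\gamma(m)=0$ for $m\ge\gamma$, and $\psi_\gamma(m)=1+\min(m,0)^2$ for $m<\gamma$. Let $\mathcal S(\gamma,\varepsilon)$ be the family of $2\alpha$-mixed sets $S$ with $\sum_i\psi_\gamma(m_i(S))\le\varepsilon n$. In a member of $\mathcal S(\gamma,0)$, every margin is at least $\gamma$.

\begin{lemma}\label{near}
Suppose that $u=12C_0\tau/\rho$ is small. Then whp $\mathcal V(\rho,\tau)$ implies that
\[
\pack_{\rho/4}\mathcal S(u/2,\,Cu^{3/2})\ge e^{\rho\tau n}.
\]
\end{lemma}

\begin{proof}
For $S\in\mathcal N_\tau$, follow \citet{Ekeland} and let $\tilde S$ maximize $H(\tilde S)-u|\tilde S\triangle S|$ on $X$. Then $|\tilde S\triangle S|\le\rho n/3$, and $\tilde S$ is $u$-optimal by the triangle inequality. By Lemma \ref{pseudo}, $\tilde S$ has a $(Cu^{3/2},u)$-gap, with a bounded vector $\lambda=(\lambda_b)$.

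Write $h=h(\tilde S)$ and $\tilde m_i=\pm(h_i-\lambda_{b(i)})$, with the plus sign on $\tilde S$. Then $\tilde m_i\ge u$ for all but $Cu^{3/2}n$ nodes. Each block has at least $\alpha n$ nodes with $|h_j|\le C$ on each side of $\tilde S$. Exchanging any node $i$ with such a node on the opposite side raises $H$ by at most $2u$. Hence $\tilde m_i\ge-C$ for every $i$.

We now remove the offsets $\lambda_b$. Round the vector $-(n/\sqrt d)\kappa^{-1}\lambda$ to an integer vector $(t_b)$. Form $\hat S$ from $\tilde S$ by changing the number of members in each block $b$ by $t_b$, switching only $|t_b|=o(n)$ nodes, all with $|h_j|\le C$. Then
\[
\frac{((\E g)\sigma^{\hat S})_i}{\sqrt d}=-\lambda_{b(i)}+o(1),\qquad\|W\sigma^{\hat S}-h\|^2=o(n),
\]
uniformly in $i$ and $S$. So $m(\hat S)=\tilde m+e$ with $\|e\|^2=o(n)$. Moreover,
\[
\psi_{u/2}(\tilde m_i+e_i)\le C\one\{\tilde m_i<u\}+Cu^{-2}e_i^2 .
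\]
Thus $\hat S\in\mathcal S(u/2,Cu^{3/2})$. Finally, the map $S\mapsto\hat S$ takes sets at distance at least $\rho n$ to sets at distance at least $\rho n/4$.
\end{proof}

\subsubsection*{Step 3: Satisfying Every Node}

Let $0<\gamma\le\Gamma$. A rule that assigns a family $\mathcal S(g)$ to each network is \emph{$\gamma$-admissible} if it has two properties.
\begin{itemize}
\item Every $S\in\mathcal S(g)$ is $\alpha$-mixed and has at most $\alpha n/4$ margins below $\gamma$.
\item Suppose that $S\in\mathcal S(g)$ has margins $m_j$ in $g$ and $m'_j$ in $g'$. If $m'_j\ge\min(m_j,\gamma)$ for all $j$, then $S\in\mathcal S(g')$.
\end{itemize}
Put $k_n=\lceil\sqrt{d\log n}\rceil$. Then $k_n=o(d)$, $k_n/\log n\to\infty$ and $k_n^{4/3}=o(n)$. On $\mathcal T$, every margin is at least $-C\sqrt d\ge-k_n$.

The next lemma bounds the cost of satisfying one more node.

\begin{lemma}\label{one}
For every $\rho$ there is an $L$, independent of $\gamma$, such that the following holds for large $n$. Take any $\gamma$-admissible rule, any node $i$ and any integer $1\le k\le k_n$. Put $Z(y)=\pack_\rho\{S\in\mathcal S(g):m_i(S)\ge y\}$. Then
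\[
\Pr\Big(\mathcal T,\ \ Z(-k)\ge e^{Lk^{4/3}},\ \ Z(\gamma)<e^{-Lk^{4/3}}Z(-k)\Big)\le Le^{-k/2}.
\]
\end{lemma}

\begin{proof}
We find $\eta\in(0,1)$ and $L_1$, depending on $\rho$, such that for $-k\le y<\gamma$ and $y'=\min(\gamma,\,y+\frac\eta4(3\Gamma-y))$,
\begin{equation}\label{step}
\Pr\big(\mathcal T,\ Z(y)\ge e^{L_1k},\ Z(y')<e^{-L_1k}Z(y)\big)\le e^{-k}.
\end{equation}
Starting from $-k$, the map $y\mapsto y'$ reaches $\gamma$ within $C\eta^{-1}\log(2k)$ steps. So \eqref{step} implies the lemma.

Put $s=\Lambda k$ and $\eta=c_2/\Lambda$. We choose the constant $c_2$ small, then $\Lambda$ large in terms of $\rho$, and then $L_1$ large.

\medskip\noindent\emph{The exchange of links.}
Independently of $g$, draw \emph{donors} $\ell_1,\dots,\ell_k$ uniformly and independently from $N$. Also give each node, independently, at most one label from $\{1,\dots,k\}$, each label having probability $\eta/k$. Let $T_t$ be the set of nodes outside $\{i,\ell_1,\dots,\ell_k\}$ that have label $t$ and are linked to exactly one of $i$ and $\ell_t$. Given $g\in\mathcal T$ and the donors, $\E|T_t|\le\nu:=C\eta d/k$, and $\nu\to\infty$. Call $t$ \emph{kept} if $|T_t|\le2\nu$, and let $T$ be the union of the kept $T_t$.

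Call the draw \emph{proper} if $i,\ell_1,\dots,\ell_k$ are distinct nodes of one block. For a proper draw, each kept $t$ and each $j\in T_t$, let $\xi_j=g_{ij}-g_{\ell_tj}\in\{\pm1\}$. Let $\mathcal F$ record the draw and everything about $g$ except these signs. Reversing a sign moves one link between $i$ and a donor. It changes neither the sets $T_t$ nor the probability of the network. So the signs are independent and fair given $\mathcal F$.

Suppose that $S$ has all donors on the same side as $i$. Define
\[
Y_t(S)=\pm\frac1{2\sqrt d}\sum_{j\in T_t}(g_{ij}-g_{\ell_tj})\sigma_j^S,
\]
with the plus sign if $i\in S$, and let $\bar m_j(S)=\E[m_j(S)\mid\mathcal F]$. Then
\begin{equation}\label{decomp}
m_i=\bar m_i+\sum_{t\text{ kept}}Y_t,\qquad m_{\ell_t}=\bar m_{\ell_t}-Y_t\quad\text{for kept }t .
\end{equation}
No other margin depends on the signs, because $i$ and the donors act alike.

Let $\beta=c_3\sqrt{\rho\eta s}=c_3\sqrt{c_2\rho k}$, where the constant $c_3$ is fixed below. Call such an $S$ a \emph{candidate} if $\bar m_{\ell_t}(S)\ge2\Gamma$ for all $t$, and some choice of the signs gives a network $g^0$, in which $i$ has margin $m^0$, such that
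\[
S\in\mathcal S(g^0),\qquad y\le m^0<\gamma,\qquad\bar m_i(S)\ge m^0+\tfrac\eta4(3\Gamma-m^0)-\beta .
\]
Whether $S$ is a candidate is determined by $\mathcal F$. A candidate \emph{succeeds} if $\sum_{t\text{ kept}}Y_t\ge\beta$ and $Y_t\le\Gamma$ for every kept $t$. In that case \eqref{decomp} gives $m_i\ge\max(m^0,y')$ and $m_{\ell_t}\ge\Gamma\ge\gamma$, while all other margins are as in $g^0$. By admissibility,
\begin{equation}\label{success}
\text{a successful candidate lies in $\mathcal S(g)$ and has $m_i\ge y'$.}
\end{equation}

Call a nonempty family of candidates \emph{good} if
\begin{itemize}
\item it is $\rho$-separated, and all its members put $i$ on the same side; and
\item at most a fraction $e^{-3s}$ of its ordered pairs $(S,S')$, the diagonal included, have $|(S\triangle S')\cap T|<c_0\rho\eta d/10$.
\end{itemize}
If the draw is proper and a good family exists, let $\mathcal C$ be a largest one. It is determined by $\mathcal F$.

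\medskip\noindent\emph{Many members of $\mathcal C$ succeed.}
Condition on $\mathcal F$ and sample $M=\lceil e^s\rceil$ members of $\mathcal C$ uniformly and independently. Except with probability $4e^{-s}$, any two of them differ on at least $c_0\rho\eta d/10$ nodes of $T$. Their sums $\sum_{t\text{ kept}}Y_t$ are then linear forms in $\xi$ whose coefficient vectors have entries at most $1/\sqrt d$, squared norms at most $C\eta$, and pairwise distances at least $c\sqrt{\rho\eta}$.

Since $s=o(d)$, (F3) shows that the expected maximum of these forms is at least $2\beta$ for a suitable $c_3$. By (F2), the maximum is at least $\beta$ except with probability $Ce^{-c\rho s}$. Each kept $Y_t$ has coefficients of squared norm at most $C\eta/k$. So the probability that some kept $Y_t$ exceeds $\Gamma$, for some sampled set, is at most $CMk\,e^{-ck/\eta}$. This is at most $Ce^{-s}$ if $c_2$ is small.

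Thus some sampled set succeeds, except with probability $Ce^{-c\rho s}$. If fewer than $|\mathcal C|/(2M)$ members of $\mathcal C$ succeed, then the sample misses all of them with probability at least $1/2$. Therefore
\begin{equation}\label{forward}
\Pr\big(\mathcal C\text{ exists and fewer than }|\mathcal C|/(2M)\text{ of its members succeed}\big)\le Ce^{-c\rho s}.
\end{equation}

\medskip\noindent\emph{The family $\mathcal C$ is large often enough.}
Fix a network $g$ in the event in \eqref{step}, so that only the donors and labels are random. In a family attaining $Z(y)$, fewer than half of the members have $m_i\ge\gamma$. Hence there is a $\rho$-separated family $\mathcal P\subset\mathcal S(g)$ with $|\mathcal P|\ge Z(y)/4$, whose members all have $y\le m_i<\gamma$ and all put $i$ on the same side.

Fix $S\in\mathcal P$. By admissibility and Lemma \ref{typical}(b), at least $\alpha n/2$ nodes of $b(i)$ are on the same side as $i$ and have margin at least $3\Gamma$. With probability at least $(\alpha/3)^k$, the donors are distinct nodes of this kind. Condition on such donors, and put
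\[
\tilde Y_t=Y_t-\frac\eta{2k}(m_i-m_{\ell_t}).
\]
Over the labels, $\Var\tilde Y_t\le C\eta/k$. Also $|\E\tilde Y_t|\le\eta/\sqrt d$, the error coming from the $k+1$ nodes excluded from $T_t$. So $\E\sum_t\tilde Y_t^2\le C\eta$. If $t$ is not kept, then $|T_t|\le2(|T_t|-\E|T_t|)^2/\nu$, and the right side has mean at most $2$. By Markov's inequality, with conditional probability at least $1/2$,
\begin{equation}\label{labels}
\sum_t\tilde Y_t^2\le C\eta\qquad\text{and}\qquad\sum_{t\text{ not kept}}|T_t|\le8k .
\end{equation}
Then at least half of the indices are kept, since $\nu\to\infty$. From \eqref{decomp} and $-k\le m_i<\gamma$ we get
\[
\bar m_i\ge m_i+\tfrac\eta4(3\Gamma-m_i)-\sqrt{C\eta k},\qquad
\bar m_{\ell_t}\ge3\Gamma\big(1-\tfrac\eta2\big)-\tfrac\eta2-\sqrt{C\eta}.
\]
For large $\Lambda$, this makes $S$ a candidate, with $g^0=g$.

Let $\mathcal P'$ be the members of $\mathcal P$ for which the donors are as described and \eqref{labels} holds. Put $a=\frac14(\alpha/3)^k$. We have shown that $\E|\mathcal P'|\ge2a|\mathcal P|$. Hence $|\mathcal P'|\ge a|\mathcal P|$ with probability at least $a$.

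Next, call a pair $(S,S')\in\mathcal P^2$ \emph{close} if $|(S\triangle S')\cap\bigcup_tT_t|<c_0\rho\eta d/8$. For $S\ne S'$, apply Lemma \ref{typical}(d) to $D=S\triangle S'$. More than half of the donors are exceptional with probability at most $2^k(C/(\rho^2d))^{k/2}$. Otherwise $|D\cap\bigcup_tT_t|$ is a sum of independent indicators with mean at least $c_0\rho\eta d/4$. Counting the diagonal as well, the expected fraction of close pairs is at most
\[
2^k\big(C/(\rho^2d)\big)^{k/2}+e^{-c\rho\eta d}+4e^{-L_1k}\le\tfrac12a^3e^{-3s}
\]
for large $L_1$ and $n$, uniformly in $k\le k_n$. So this fraction exceeds $a^2e^{-3s}$ with probability at most $a/2$.

With probability at least $a/2$, then, $|\mathcal P'|\ge a|\mathcal P|$ and at most a fraction $e^{-3s}$ of the pairs in $\mathcal P'$ are close. By \eqref{labels}, $T$ omits at most $8k=o(d)$ nodes of $\bigcup_tT_t$. So $\mathcal P'$ is good, and $|\mathcal C|\ge aZ(y)/4$.

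\medskip\noindent\emph{Conclusion.}
Take $L_1$ so large that $a/(8M)\ge e^{-L_1k}$. If $g$ is in the event in \eqref{step} and $|\mathcal C|\ge aZ(y)/4$, then \eqref{success} forces the event in \eqref{forward}. So the probability in \eqref{step} is at most $(2/a)Ce^{-c\rho\Lambda k}$. This is at most $e^{-k}$ for large $\Lambda$.
\end{proof}

We now add up these costs over all nodes.

\begin{lemma}\label{all}
For every $\rho$ there is an $L'$ such that, for all $\gamma\le\Gamma$, $\varepsilon\le\alpha/4$ and $\zeta>0$,
\[
\Pr\Big(\pack_\rho\mathcal S(\gamma,\varepsilon)\ge e^{2\zeta n},\ \ \pack_\rho\mathcal S(\gamma,0)<e^{\zeta n}\Big)\le\frac{L'\varepsilon^{3/4}}{\zeta}+o(1).
\]
\end{lemma}

\begin{proof}
List the nodes in a uniformly random order $i_1,\dots,i_n$, independent of $g$. Let $\mathcal S_t$ consist of the members of $\mathcal S(\gamma,\varepsilon)$ in which $i_1,\dots,i_t$ have margins at least $\gamma$. For each order this is a $\gamma$-admissible rule, and $\mathcal S_n=\mathcal S(\gamma,0)$. Put $Z_t=\pack_\rho\mathcal S_t$. On the event $\mathcal T\cap\{Z_t\ge e^{\zeta n}\}$, let
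\[
\Delta_t=\min\big(\log(Z_t/Z_{t+1}),\ Lk_n^{4/3}\big),
\]
and let $\Delta_t=0$ otherwise. By Lemma \ref{one} with $k=k_n$, the probability that the truncation matters for some $t$ is at most $nLe^{-k_n/2}=o(1)$. Up to probability $o(1)$, the event in the lemma therefore implies that $\sum_{t<n}\Delta_t\ge\zeta n$. It suffices to show that $\E\sum_{t<n}\Delta_t\le L'\varepsilon^{3/4}n$.

Let $\mathcal P_t$ be the first family attaining $Z_t$. Let $\phi_t$ be the average of $\psi_\gamma(m_{i_{t+1}}(S))$ over $S\in\mathcal P_t$, or zero if $\mathcal P_t$ is empty. Given $g$ and $i_1,\dots,i_t$, the node $i_{t+1}$ is uniform on the remaining nodes. So $\E\phi_t\le\varepsilon_t:=\varepsilon n/(n-t)$.

At most a fraction $\phi_t$ of $\mathcal P_t$ violates the new constraint. So $\phi_t\le1/2$ implies $\Delta_t\le2\phi_t\le1$. Hence $\E\min(\Delta_t,1)$ and $\Pr(\Delta_t>1)$ are both at most $\min(1,2\varepsilon_t)\le2\varepsilon_t^{3/4}$.

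If $\phi_t\le k^2/2$, then at least half of $\mathcal P_t$ has $m_{i_{t+1}}\ge-k$. For $1\le k\le k_n$, Lemma \ref{one} therefore gives
\[
\Pr\big(\Delta_t>Lk^{4/3}+1\big)\le\min\Big(1,\frac{2\varepsilon_t}{k^2}\Big)+\min\big(Le^{-k/2},\,2\varepsilon_t\big)=O_\rho\big(\varepsilon_t^{3/4}k^{-3/2}\big).
\]
Since $\sum_kk^{1/3}k^{-3/2}<\infty$, we get $\E\Delta_t=O_\rho(\varepsilon_t^{3/4})$. Finally, $\sum_{t<n}\varepsilon_t^{3/4}\le4\varepsilon^{3/4}n$.
\end{proof}

\subsubsection*{Completing the Proof of Theorem \ref{main}(ii)}

\emph{Constant probability.}
For fixed $\rho$, apply Lemma \ref{all} to the family in Lemma \ref{near}, with separation $\rho/4$ and $\zeta=\rho\tau/2$. The error $L'\varepsilon^{3/4}/\zeta$ is $O_\rho(\tau^{9/8}/\tau)$. Call $\tau$ \emph{suitable for $\rho$} if both lemmas apply and this error is at most $1/10$. All small enough $\tau$ are suitable.

Take $\rho_1$ from Lemma \ref{nogap}, and a suitable $\tau_1$ that is small enough for that lemma. Then take $\rho_2$ from Lemma \ref{gap} with $\varepsilon=\tau_1$, and a suitable $\tau_2$ that is small enough for that lemma. Either $S^*$ has a $(\tau_1,v_0)$-gap or it does not. So whp at least one of $\mathcal V(\rho_1,\tau_1)$ and $\mathcal V(\rho_2,\tau_2)$ holds. Taking the smaller value of each resulting parameter, we obtain constants $\rho,\zeta>0$ and $\gamma\in(0,\Gamma]$ such that the event
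\[
\mathcal E=\{\pack_\rho\mathcal S(\gamma,0)\ge e^{2\zeta n}\}
\]
has probability at least $4/5-o(1)$.

\medskip\noindent\emph{High probability.}
Fix a large integer $K$, and give the pair $ij$ the color $i+j$ modulo $K$. Let $\mathcal R$ be the event that the restriction of $W$ to any set of at most $K^{2/3}$ colors has norm at most $CK^{-1/6}$. By (F1), $\mathcal R$ holds whp.

Let $f(g)$ be the least number of color classes on which $g$ must be altered to reach $\mathcal E\cap\mathcal R$. The $K$ classes are independent, altering one of them changes $f$ by at most one, and $\Pr(f=0)\ge1/2$. By the bounded differences inequality, $\Pr(f>K^{2/3})\le Ce^{-cK^{1/3}}$.

If $g\in\mathcal R$ and $f(g)\le K^{2/3}$, then some $g'\in\mathcal E$ has $\|g-g'\|\le CK^{-1/6}\sqrt d$. The margin vectors of any set in $g$ and in $g'$ then differ by at most $CK^{-1/3}n$ in squared norm. So in $g$ we have $\pack_\rho\mathcal S(\gamma/2,\,C\gamma^{-2}K^{-1/3})\ge e^{2\zeta n}$. Apply Lemma \ref{all} again, let $n\to\infty$, and then let $K\to\infty$. We conclude that whp
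\begin{equation}\label{whp}
\pack_\rho\mathcal S(\gamma/2,0)\ge e^{\zeta n}.
\end{equation}

\medskip\noindent\emph{Prescribed behavior.}
For $I'\subset I$ with $|I|=r$, consider the $\alpha$-mixed sets $S$ that satisfy $S\cap I=I'$ and have margins at least $\gamma/4$ outside $I$. This is a $(\gamma/4)$-admissible rule. Overwriting a set on $I$ changes each margin outside $I$ by at most $r/\sqrt d$. So, on the event \eqref{whp}, this family has $\pack_{\rho/2}\ge e^{\zeta n}$ for every $I$ and $I'$.

Now impose the margin $\gamma/4$ on the nodes of $I$ one at a time, using Lemma \ref{one} with $k=k_n$. On $\mathcal T$, the total failure probability over all $I$ and $I'$ is at most $(2n)^r\,rLe^{-k_n/2}=o(1)$. Each family loses a factor of at most $\exp(rLk_n^{4/3})=e^{o(n)}$. So whp, for every $I$ and $I'$, at least $e^{\zeta n/2}$ sets satisfy $S\cap I=I'$ and have all margins at least $\gamma/4$.

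Degrees are at most $Cd$. In each such set, therefore, every member has a share at least $q+\gamma/(4C\sqrt d)$ of adopting neighbors, and every nonmember has a share at most $q-\gamma/(4C\sqrt d)$. This proves the first claim of part (ii) for any $c^*<\min(\zeta/2,\gamma/(4C))$. Taking $r=2$ and $|I'|=1$ separates every pair of nodes, so all atoms are singletons.\qed

\end{document}
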